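# Exact Conditions for Observer-Based Consensus over Cooperative Classes of Nonlinear Positive Agents with Sector or Saturated Control Input

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies leader-following consensus of nonlinear positive agents whose states must stay non-negative. The drift is known, and its increments are described by a compact convex set of matrices. The input matrix is non-negative. The actuators have unknown sector nonlinearities with a positive lower slope, and their outputs are measured. The digraph is only required to contain a path from the leader to every agent. Given any bound on the agents' initial states, we prove that a stabilizability condition and a detectability condition yield exponential non-negative consensus for every drift in the class. If the class is cooperative, both conditions are also necessary, even for centralized nonlinear protocols. For cooperative classes with saturated inputs, exactly one more condition is needed, namely the absence of exponential growth. An additional observability condition removes the need for the initial bound, and an example shows that it cannot simply be omitted. The conditions involve neither the graph nor the width of the sector, and they require no Metzler closed-loop matrix.

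*Keywords:* Adjoint inclusion; directed topology; input saturation; nonlinear positive multi-agent systems; pinning control; sector nonlinearity.

## 1. Introduction

Multi-agent systems (MASs) whose states are masses, concentrations or populations have to reach agreement without leaving the non-negative orthant. Typically, only a few pinned agents hear the leader, each agent measures only part of its state, and the actuators are nonlinear. An input that removes an excess from one state variable may then make another one negative, and so may an estimation error.

For linear agents, positive consensus was studied by Valcher and Misra [2] and by Liu, Lam and Shu [3]. Wu and Su [4] treated observers and sector inputs on strongly connected digraphs. Digraphs with a spanning tree were covered in [5, 6], and a linear programming design was given in [7]. Several of these works give necessary and sufficient conditions, but for a prescribed linear protocol. For instance, [5, Theorem 1] requires a gain $K$ for which $A-BK$ is Metzler and Hurwitz. The design of Li, Tang and Li [8] for heterogeneous agents imposes this property on both the feedback and the observer. For a single discrete-time linear plant, Ohlin, Rantzer and Tegling [9] recently relaxed the coupling between the two gains, while still requiring non-negative closed-loop and error matrices.

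Zaman, Birk and Atta [1] considered the nonlinear drift $Ax+Hg(t,x)$ with Lipschitz $g$ and sector inputs. Their Theorem 1 states that a linear pinning protocol with a Luenberger observer gives non-negative consensus on a fully connected digraph. Its hypotheses are Metzler conditions on the feedback and observer matrices, together with matrix inequalities that depend on the graph and the sector. To our knowledge, it has not been determined when this nonlinear problem can be solved at all.

We answer this question for cooperative classes of drifts. Throughout, the input matrix is non-negative and the lower sector slope is positive. As in the observers of [1], the drift is known and the actuator outputs are available. The contribution has four parts.

First, two conditions (S) and (D) on a single agent are shown to be sufficient on every leader-rooted digraph, for any known bound on the initial states. This part needs neither cooperativity nor a small Lipschitz constant. Second, for a cooperative class, (S) and (D) are necessary for the problem to be solvable for all its members, whatever causal protocols are used. Every valid criterion for such a class therefore implies them. Third, the exact condition under input saturation is found for cooperative classes. For uniformly irreducible classes with a nonzero non-negative output matrix, it does not depend on where the actuators and sensors are placed. Fourth, a condition (O) makes the protocols global, and we show that global consensus can be impossible without it.

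Several ideas come from earlier work. Adjoint inclusions were used for constrained controllability by Aubin, Frankowska and Olech [10]. The passage from linear to nonlinear controllability by a set-valued fixed point goes back to Tarnove [11]. Detectability through zero-output trajectories is standard; see [12]. Our state observer is of moving-horizon type [13], and our leader observer is the usual pinned copy of the leader [8, 14]. Saturation is handled by a reference governor [15], in the spirit of the staircase method for positivity constraints [16, 17]. What is new is the exact solvability criterion for the nonlinear, state-constrained, output-feedback problem.

Section 2 formulates the problem and proves the results. Section 3 gives three examples, and Section 4 concludes.

*Notations and preliminaries*: Inequalities, $|z|$ and $z^\pm=\max\{\pm z,0\}$ are entrywise. The Euclidean norm and its induced norm are written $\|\cdot\|$. The vector of ones is $\mathbf 1$, and $\mathbf e_j$ is the $j$-th unit vector. A matrix is Metzler if its off-diagonal entries are non-negative. The $k$-th row of $H$ is $H_k$. The digraph has weights $a_{ij}\ge0$ and Laplacian $L$, with $a_{ij}>0$ when agent $i$ hears agent $j$. The pinning matrix is $\mathcal D=\mathrm{diag}\{d_i\}$, with $d_i=1$ for pinned agents and $d_i=0$ otherwise. We assume that every agent is reachable from a pinned agent. As is well known, the least real part $\lambda_*$ of an eigenvalue of $L+\mathcal D$ is then positive.

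## 2. Problem description and main results

The $N$ agents and the leader are

$$\dot x_i=f(t,x_i)+B\,\mathrm{sec}_i(t,u_i),\qquad y_i=Cx_i,\qquad \dot s=f(t,s), \tag{1}$$

where $x_i,s\in\mathbb R^m$, $u_i\in\mathbb R^p$, $B\ge0$ and $B\neq0$. The matrix $C$ is arbitrary.

**Definition 1.** Let $\mathcal J$ be a nonempty compact convex set of $m\times m$ matrices, with norms at most $\ell>0$. The class $\mathcal F(\mathcal J)$ consists of the maps $f:\mathbb R_+\times\mathbb R^m\to\mathbb R^m$, measurable in $t$ and with $f(\cdot,0)$ locally bounded, such that

$$\begin{aligned}&f(t,x)-f(t,x')\in\{J(x-x'):J\in\mathcal J\}\quad\text{for all }t,x,x',\\ &f_k(t,x)\ge0\quad\text{whenever } x\ge0\text{ and } x_k=0.\end{aligned} \tag{2}$$

The class is *cooperative* if every $J\in\mathcal J$ is Metzler.

A positive drift $Ax+Hg(t,x)$ with $\beta$-Lipschitz $g$ belongs to the class given by

$$\mathcal J_\beta=\{A+HG:\|G\|\le\beta\}.$$

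If $g$ is given only on the orthant, extend it as $g(t,x^+)$. Unlike [1], we do not require $g\ge0$. This class is cooperative exactly when $A_{kj}\ge\beta\|H_k\|$ for all $k\ne j$, which holds for the data of both examples in [1].

Each $\mathrm{sec}_i$ acts componentwise. Its components are measurable in $t$, continuous in the input, and satisfy

$$m_lz^2\le z\,\mathrm{sec}_{ij}(t,z)\le m_hz^2\quad(|z|\le\bar u),\qquad 0<m_l\le m_h<\infty. \tag{3}$$

The inputs must obey $\|u_i\|_\infty\le\bar u$. Thus $\bar u=\infty$ is the sector case and $\bar u<\infty$ is the saturated case.

A *protocol* is a deterministic causal rule that produces the inputs from the signals $y_i$, $\mathrm{sec}_i(t,u_i)$ and $s$. It may depend on all the data, including $f$, but not on the functions $\mathrm{sec}_i$. It is *distributed* if each agent uses only its own signals, messages from the agents it hears and, if pinned, $s$.

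**Definition 2.** A protocol achieves *non-negative consensus with bound $R$* if the following holds for all nonlinearities (3), all $s(0)\ge0$ and all $x_i(0)\ge0$ with $\|x_i(0)\|\le R$. Closed-loop solutions exist, and each of them extends to $[0,\infty)$ and satisfies

$$x_i(t)\ge0\ \text{ for all } t,\qquad \lim_{t\to\infty}\|x_i(t)-s(t)\|=0,\qquad i=1,\dots,N.$$

The consensus is *global* if no bound on $x_i(0)$ is imposed.

Below, $J(\cdot)$ always denotes a measurable function with values in $\mathcal J$. A *transition matrix* is a matrix $\Phi(t_2,t_1)$, $t_2\ge t_1$, of some system $\dot z=J(t)z$. Transition matrices are closed under products, and are non-negative for a cooperative class. By Filippov's lemma [18], if $a,c$ are measurable and $c(t)\in\mathcal Ja(t)$, then $c=Ja$ almost everywhere for some $J(\cdot)$. In particular, the difference of two motions with the same actuator output solves some $\dot z=J(t)z$.

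Let $\mathcal I$ be the set of indices of the nonzero rows of $B$. Fix a positive multiple $\bar v$ of $\mathbf 1$ such that $b=B\bar v$ has $b_k\ge1$ for $k\in\mathcal I$. Consider the constrained systems

$$\dot w=-J(t)^Tw+q,\qquad B^Tw=0,\qquad q\ge0,\qquad q_k=0\ \ (k\notin\mathcal I), \tag{4}$$

$$\dot h=J(t)h,\qquad Ch=0. \tag{5}$$

A solution is a locally absolutely continuous function satisfying these relations for some $J(\cdot)$ and, in (4), some measurable $q$. Our conditions are:

- **(S)** Every nonzero solution of (4) on $[0,\infty)$ is unbounded.
- **(D)** Every solution of (5) on $[0,\infty)$ tends to zero.
- **(O)** The only solution of (5) on $[0,\infty)$ with $h(0)\ge0$ is zero.

To interpret (4), take the drift $J(t)x$. Then $w^Tx$ is not driven by the input, and it cannot decrease while $x\ge0$.

**Lemma 1.** Let $\dot x=f(t,x)+Bv$ on $[t_1,t_2]$, with $x(t_1)\ge0$. Suppose that for each $k\in\mathcal I$ and almost every $t$, either $x_k\ge0$ or $(Bv)_k\ge0$. Then $x\ge0$ on $[t_1,t_2]$.

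**Proof.** For any $k$, almost everywhere on $\{x_k<0\}$ we have $\dot x_k\ge f_k(t,x^+)-\ell\|x^-\|\ge-\ell\|x^-\|$. Hence $\frac{d}{dt}\|x^-\|_1\le m\ell\|x^-\|_1$, and Gronwall's inequality gives $x^-=0$. ■

**Lemma 2.** There are constants $M,\gamma,T_1,c_0>0$ with the following properties.

(a) Under (S), solutions of (4) on $[t_1,t_2]$ satisfy $\|w(t_1)\|\le Me^{-\gamma(t_2-t_1)}\|w(t_2)\|$.

(b) Under (D), solutions of (5) on $[t_1,t_2]$ satisfy $\|h(t_2)\|\le Me^{-\gamma(t_2-t_1)}\|h(t_1)\|$.

(c) Under (O), solutions of $\dot h=J(t)h$ with $h(0)\ge0$ satisfy $\|h(0)\|\le c_0\max_{[0,T_1]}\|Ch\|$.

**Proof.** Differentiating $b^Tw=0$ gives $\|q\|\le b^Tq=b^TJ^Tw$. Therefore

$$\|q\|\le\ell\|b\|\|w\|,\qquad \|\dot w\|\le\ell'\|w\|,\qquad \ell'=\ell(1+\|b\|). \tag{6}$$

Consider solutions of (4) on $[0,n]$, $n=1,2,\dots$, with unit initial norm. By (6) and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, while the corresponding $J$ and $q$ converge weakly in $L^2$ on bounded intervals. The constraints on $J$ and $q$ are closed and convex, so the limit solves (4) on $[0,\infty)$. The same argument applies to (5).

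Under (S), there is thus a $T_0$ such that every nonzero solution on an interval of length $T_0$ reaches twice its initial norm. Otherwise a limit would be a nonzero bounded solution. Apply this repeatedly from $t_1$ until less than $T_0$ time remains. More than $(t_2-t_1)/T_0-1$ doublings occur. By (6), the remaining time costs at most a factor $e^{\ell'T_0}$. This proves (a).

Under (D), every nonzero solution of (5) reaches half its initial norm within a fixed time, since otherwise a limit would have $\|h\|\ge1/2$ forever. The same iteration proves (b).

If (c) fails, there are solutions with $h^n(0)\ge0$, $\|h^n(0)\|=1$ and $\max_{[0,n]}\|Ch^n\|<1/n$. A limit of these contradicts (O). ■

### *2.1. Observer-based consensus protocol for nonlinear positive multi-agent systems with sector control input*

We first construct an input that halves the tracking error and keeps the actuated coordinates above their reference values.

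**Lemma 3.** Assume (S). Every sufficiently large $T>1$ has the following property. For every $J(\cdot)$ and $\|z_0\|\le1$, there is $v\in L^\infty([0,T];\mathbb R^p)$ with $v\ge0$ on $[0,1]$ such that the solution of

$$\dot z=J(t)z+Bv,\qquad z(0)=z_0, \tag{7}$$

satisfies $z_k>0$ on $[1,T]$ for all $k\in\mathcal I$, and $\|z(T)\|<1/2$.

**Proof.** Let $v=0$ on $[0,1-\tau)$ and $v=(e^\ell+2)\bar v/\tau$ on $[1-\tau,1]$. For a small $\tau$, independent of $J(\cdot)$ and $z_0$, we have $\|z(1)-(e^\ell+2)b\|\le e^\ell+1$. Hence $z_k(1)\ge1$ for $k\in\mathcal I$, and $\|z(1)\|\le c_1$ for a fixed constant $c_1$. Take any $T>1$ with

$$Me^{-\gamma(T-1)}(1+\|b\|)c_1\le 1/4 .$$

Suppose that no continuation of $v$ to $(1,T]$ works. The attainable pairs $(z_{\mathcal I}(\cdot),z(T))$ form an affine subset of $C([1,T];\mathbb R^{\mathcal I})\times\mathbb R^m$. This subset misses the open convex set of pairs $(\phi,a)$ with all entries of $\phi$ strictly positive and $\|a\|<1/2$.

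By the Hahn–Banach and Riesz theorems, the two sets are separated by a nonzero functional $\zeta^Ta-\int\phi^Td\mu$ that is bounded above on the open set. Boundedness forces the measure $\mu$ to be non-negative, and the supremum is $\|\zeta\|/2$. Set $\mu_k=0$ for $k\notin\mathcal I$. For every continuation of $v$,

$$\frac{\|\zeta\|}2\le\zeta^Tz(T)-\int_{[1,T]}z^Td\mu=w(1)^Tz(1)+\int_1^Tw^TBv\,dt, \tag{8}$$

where

$$w(t)=\Phi(T,t)^T\zeta-\int_{[t,T]}\Phi(t',t)^Td\mu(t').$$

Since $v$ is arbitrary and $w$ is left-continuous, $B^Tw=0$ on $(1,T]$. Moreover,

$$w(t_1)-w(t_2)=\int_{t_1}^{t_2}J^Tw\,dt-\mu([t_1,t_2)),\qquad 1<t_1<t_2\le T.$$

Multiplication by $b^T$ shows that $\mu$ has a bounded density $q$ on $(1,T)$. So $w$, with its value at $1$ replaced by the right limit $w(1+)$, solves (4) on $[1,T]$.

At the right endpoint, $w(T)=\zeta-\mu(\{T\})$ and $b^Tw(T)=0$. Therefore $\|\mu(\{T\})\|\le\|b\|\|\zeta\|$. Lemma 2(a) and the choice of $T$ give $c_1\|w(1+)\|\le\|\zeta\|/4$. At the left endpoint, $w(1)=w(1+)-\mu(\{1\})$. Hence (8) yields

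$$\|\zeta\|/2\le\|\zeta\|/4-\|\mu(\{1\})\|_1 .$$

Thus $\zeta$ and both endpoint atoms vanish. Then $w(T)=0$, so $w=0$ and $q=0$ by (6). The separating functional is zero, a contradiction. ■

The next lemma transfers this to nonlinear drifts. One finite family of input shapes serves the whole class.

**Lemma 4.** Assume (S) and fix $T$ as in Lemma 3. There are $\alpha\in(0,1/2)$ and $v^1,\dots,v^\nu\in L^\infty([0,T];\mathbb R^p)$, non-negative on $[0,1]$, with the following property. Let $f\in\mathcal F(\mathcal J)$, let $\dot r=f(t,r)$ on $[t_0,t_0+T]$, and let $\|\hat x-r(t_0)\|\le\rho$ with $\rho>0$. Then there is $\lambda$ in the unit simplex of $\mathbb R^\nu$ such that the solution of

$$\dot\xi=f(t,\xi)+Bv,\qquad \xi(t_0)=\hat x,\qquad v(t)=\rho\sum_j\lambda_jv^j(t-t_0),$$

satisfies

$$\begin{aligned}&\xi_k-r_k\ge\alpha\rho\ \text{ on }[t_0+1,t_0+T]\quad(k\in\mathcal I),\\ &\|\xi(t_0+T)-r(t_0+T)\|\le(\tfrac12-\alpha)\rho.\end{aligned} \tag{9}$$

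**Proof.** The set $\mathbb J$ of all $J(\cdot)$ on $[0,T]$ is convex, and it is compact and metrizable in the weak topology of $L^2$. For $v$ in a fixed finite-dimensional space, the solution of (7) depends continuously on $(J,z_0,v)$ in the uniform norm. This follows from the Arzelà–Ascoli theorem and uniqueness for (7).

The inequalities in Lemma 3 are strict. An input that works for $(J,z_0)$ therefore works, with a positive margin, on a neighborhood of that pair. A finite subcover gives $v^1,\dots,v^\nu$ and $\alpha$ such that, for every $J\in\mathbb J$ and $\|z_0\|\le1$, some $v^j$ achieves

$$z_k\ge\alpha\ \text{ on }[1,T]\ \ (k\in\mathcal I),\qquad \|z(T)\|\le\tfrac12-\alpha. \tag{10}$$

Shift time so that $t_0=0$, and put $z_0=(\hat x-r(0))/\rho$. Given $(J,\lambda)$, let $z$ solve (7) with input $\sum_j\lambda_jv^j$. Let $\Gamma(J,\lambda)$ be the set of pairs $(J',\lambda')$, with $J'\in\mathbb J$ and $\lambda'$ in the simplex, such that:

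- $\rho J'z=f(t,r+\rho z)-f(t,r)$ almost everywhere;
- the solution of (7) with matrix $J$ and input $\sum_j\lambda'_jv^j$ satisfies (10).

This set is nonempty by (2), Filippov's lemma and the choice of the $v^j$. It is convex, because the first requirement is affine in $J'$ and the second is convex in $\lambda'$. The graph of $\Gamma$ is closed, because products of weakly convergent matrices $J'$ with uniformly convergent functions $z$ converge weakly.

The Kakutani–Fan–Glicksberg theorem [19] gives a fixed point for any set-valued self-map, with closed graph and nonempty convex values, of a nonempty compact convex subset of a Hausdorff locally convex space. At a fixed point of $\Gamma$, the function $\xi=r+\rho z$ solves the nonlinear equation, and (10) becomes (9). ■

Let $V$ be the largest essential supremum of the functions $\|v^j(t)\|_\infty$, and set

$$\Lambda=2e^{\ell T}/\alpha,\qquad \kappa=\Lambda\sqrt p\,\|B\|V/m_l .$$

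The planned input $v$ is passed through the unknown actuator by the loop

$$u=\kappa\sigma,\qquad \dot\sigma=v-\mathrm{sec}(t,u),\qquad\sigma(t_0)=0. \tag{11}$$

**Lemma 5.** In the setting of Lemma 4, suppose that $r(t_0)\ge0$ and $V\rho<m_l\bar u$. Let an agent have state $x(t_0)\ge0$ with $\|x(t_0)-\hat x\|\le\rho/\Lambda$. Under (11), on $[t_0,t_0+T]$,

$$x\ge0,\qquad\|u\|_\infty<\bar u,\qquad\|x-r\|\le c_2\rho,$$

where $c_2=\alpha+e^{\ell T}(1+T\sqrt p\,\|B\|V)$. Moreover, $\|x(t_0+T)-r(t_0+T)\|\le\rho/2$.

**Proof.** By (3), $|\sigma_j|$ decreases whenever $|u_j|>V\rho/m_l$. Hence $\|u\|_\infty\le V\rho/m_l<\bar u$ and $\|B\sigma\|\le\rho/\Lambda$. On $[t_0,t_0+1]$ we have $v\ge0$, so $\dot\sigma_j>0$ whenever $\sigma_j<0$. Thus $u\ge0$ and $B\,\mathrm{sec}(t,u)\ge0$ on that interval.

The function $\psi=x+B\sigma-\xi$ satisfies $\dot\psi=f(t,x)-f(t,\xi)$. So $\|\dot\psi\|\le\ell(\|\psi\|+\rho/\Lambda)$, and Gronwall's inequality gives

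$$\|x-\xi\|\le\|\psi\|+\rho/\Lambda\le2e^{\ell T}\rho/\Lambda=\alpha\rho .$$

Lemma 1 gives $r\ge0$. By (9), $x_k\ge r_k\ge0$ on $[t_0+1,t_0+T]$ for $k\in\mathcal I$. Lemma 1 now gives $x\ge0$ on the whole interval. The terminal estimate follows from (9), and the bound $c_2\rho$ follows from Gronwall's inequality for $\xi-r$. ■

We can now define the protocol. Assume (S) and (D). Choose $T$ as in Lemma 3, with $Me^{-\gamma T}\le1/4$ and, if (O) holds, $T\ge T_1$. Put $t_n=nT$. The agent index is omitted from purely local variables.

*Leader observer.* With $\varphi>\ell/\lambda_*$ and $\eta_i(0)=0$, let

$$\dot\eta_i=f(t,\eta_i)+\varphi\sum_ja_{ij}(\eta_j-\eta_i)+\varphi d_i(s-\eta_i). \tag{12}$$

*State observer.* Set $\hat x_0=0$, $\varepsilon_0=R$ and $\varepsilon_n=2^{-n}\varepsilon_0$. At time $t_{n+1}$, select a solution on $[t_n,t_{n+1}]$ of

$$\dot\chi=f(t,\chi)+B\,\mathrm{sec}(t,u),\qquad C\chi=y,\qquad\|\chi(t_n)-\hat x_n\|\le\varepsilon_n, \tag{13}$$

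and put $\hat x_{n+1}=\chi(t_{n+1})^+$.

*Control.* Use $u=0$ on $[0,T)$. For $n\ge1$, put

$$r_n=\eta_i(t_n)^+,\qquad\rho_n=\max\{\|\hat x_n-r_n\|,\Lambda\varepsilon_n\}. \tag{14}$$

On $[t_n,t_{n+1})$, let $r$ solve $\dot r=f(t,r)$ from $r_n$. Select $\lambda$ by Lemma 4 with $\hat x=\hat x_n$ and $\rho=\rho_n$, and apply (11).

Both $\chi(t_n)$ and $\lambda$ are selected from compact finite-dimensional sets. For definiteness, take the lexicographically least element.

**Theorem 1.** Let $\bar u=\infty$ and $R>0$.

1. If (S) and (D) hold, then for every $f\in\mathcal F(\mathcal J)$ the distributed protocol (11)–(14) achieves non-negative consensus with bound $R$. The convergence is exponential.
2. If (O) also holds, $\varepsilon_0$ can be computed from the measured output, and the consensus is global.
3. Let the class be cooperative. If every $f\in\mathcal F(\mathcal J)$ admits some protocol, distributed or not, that achieves non-negative consensus with bound $R$, then (S) and (D) hold.

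**Proof of Theorem 1.** *Part 1.* The vector $a$ with entries $\|\eta_i-s\|$ satisfies $\dot a\le(\ell I-\varphi(L+\mathcal D))a$ almost everywhere. This matrix is Metzler and Hurwitz, so $\eta_i-s\to0$ exponentially. Since $s\ge0$, the same holds for $\eta_i^+-s$.

We prove by induction that $x(t_n)\ge0$ and $\|x(t_n)-\hat x_n\|\le\varepsilon_n$. This is true for $n=0$. If it is true for $n$, then $x\ge0$ on $[t_n,t_{n+1}]$, by Lemma 1 for $n=0$ and by Lemma 5 otherwise. The true state satisfies (13), so a selection $\chi$ exists. The difference $\chi-x$ solves (5) and has initial norm at most $2\varepsilon_n$. By Lemma 2(b), its final norm is at most $\varepsilon_n/2$. Taking the positive part does not increase the distance to $x(t_{n+1})\ge0$, which completes the induction.

Let $\tilde r_{n+1}$ be the value at $t_{n+1}$ of the reference started from $r_n$. Lemma 5 gives $\|x(t_{n+1})-\tilde r_{n+1}\|\le\rho_n/2$. Since $\Lambda\ge1$,

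$$\rho_{n+1}\le\tfrac12\rho_n+\|r_{n+1}-\tilde r_{n+1}\|+\Lambda\varepsilon_{n+1}. \tag{15}$$

The sequence $z_n=r_n-s(t_n)$ decays exponentially, and $\|r_{n+1}-\tilde r_{n+1}\|\le\|z_{n+1}\|+e^{\ell T}\|z_n\|$. Hence $\rho_n$ decays exponentially. Finally, $\|x-s\|\le c_2\rho_n+e^{\ell T}\|z_n\|$ on $[t_n,t_{n+1}]$.

*Part 2.* Let $x^0$ solve $\dot x^0=f(t,x^0)$ with $x^0(0)=0$. Since $u=0$ on $[0,T)$, Lemma 2(c) applies to $x-x^0$. Thus

$$\varepsilon_0=1+c_0\max_{[0,T]}\|y-Cx^0\| \tag{16}$$

bounds $\|x(0)\|$. This number is available at time $T$, when it is first used. The rest of Part 1 is unchanged.

*Part 3.* Take $\mathrm{sec}_i(t,u)=m_lu$. Since the class is cooperative, it contains every drift $J(t)x$.

Suppose that (4) has a nonzero bounded solution $w$. If $w\le0$ at all times, then $b^Tw=0$ forces $w_k=0$ for $k\in\mathcal I$. For these $k$, $q_k=\sum_{j\ne k}J_{jk}w_j\le0$. Hence $q=0$, and $-w$ is also a solution. After a shift of time, we may therefore assume in all cases that $w_j(0)>0$ for some $j$.

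Take the corresponding drift $J(t)x$, with $s=0$ and $x_1(0)=R\mathbf e_j$. Along any non-negative motion,

$$\tfrac{d}{dt}\,w^Tx_1=q^Tx_1\ge0 .$$

So $w^Tx_1\ge Rw_j(0)>0$ forever. As $w$ is bounded, $x_1$ cannot tend to zero. This proves (S).

Now let $h$ solve (5), scaled so that $\|h(0)\|\le R$, and take the corresponding drift. Consider a closed-loop solution with $x_1(0)=h(0)^-$. Replacing $x_1$ by $x_1+h$ changes no measurement, so it gives a closed-loop solution with initial state $h(0)^+$. Both must converge to $s$. Hence $h\to0$, which proves (D). ■

**Algorithm 1.**

*Step 1*: Check (S) and (D), and choose $T$.

*Step 2*: Fix $\alpha$ and the input shapes of Lemma 4. These depend only on $\mathcal J$, $B$ and $T$.

*Step 3*: Set $\Lambda$, $\kappa$ and $\varphi$. Only $\kappa$ depends on the sector, and only $\varphi$ depends on the graph.

*Step 4*: Run (11)–(14) with $\varepsilon_0=R$, or with (16) under (O).

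**Remark 1.** For $\mathcal J_\beta$ there are simple sufficient tests. Condition (S) holds if, for some positive definite $Q$ and some symmetric entrywise non-negative $W$, the form

$$2w^TQ(q-A^Tw-z)+\|z\|^2-\beta^2\|H^Tw\|^2-q^TWq$$

is positive definite on the subspace given by $B^Tw=0$, $B^T(q-A^Tw-z)=0$ and $q_k=0$ for $k\notin\mathcal I$. Indeed, substituting $z=G^TH^Tw$ shows that $w^TQw$ grows exponentially along (4). This test is a linear matrix inequality.

Condition (D) holds if, for some $E$ and some positive definite $P$,

$$(A-EC)^TP+P(A-EC)+\beta^2\|H\|^2P^2+I$$

is negative definite, since $h^TPh$ then decays exponentially along (5). This is the observer requirement in [1, Lemma 3]. Condition (O) holds if $\ker C$ contains no nonzero non-negative vector.

When each actuated coordinate is independently controlled and measured, the answer has a closed form, even without cooperativity. The threshold is a stability radius in the sense of Son and Hinrichsen [20].

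**Corollary 1.** Let $\bar u=\infty$, $A$ be Metzler, $H\ge0$, $\operatorname{rank}B=|\mathcal I|<m$ and $C=B^T$. Let $\mathcal U$ be the complement of $\mathcal I$. Non-negative consensus with bound $R$ is achievable for every $f\in\mathcal F(\mathcal J_\beta)$ if and only if

$$A_{\mathcal{UU}}\text{ is Hurwitz}\qquad\text{and}\qquad\beta\|A_{\mathcal{UU}}^{-1}H_{\mathcal U}\|<1,$$

where $H_{\mathcal U}$ consists of the rows of $H$ indexed by $\mathcal U$.

**Proof.** Suppose that the two conditions hold. The impulse response of $(A_{\mathcal{UU}},H_{\mathcal U})$ is non-negative, so its $H_\infty$ norm is $\|A_{\mathcal{UU}}^{-1}H_{\mathcal U}\|$. By the bounded real lemma, $\dot z=J_{\mathcal{UU}}(t)z$ is uniformly exponentially stable. In (4) and (5) we have $w_{\mathcal I}=h_{\mathcal I}=0$. So $h_{\mathcal U}$ solves this system and $w_{\mathcal U}$ solves its adjoint, which gives (D) and (S).

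Suppose that a condition fails. We find a Metzler $J\in\mathcal J_\beta$ with $J_{\mathcal{UU}}$ not Hurwitz. If $A_{\mathcal{UU}}$ is not Hurwitz, take $J=A$. Otherwise $Y=-A_{\mathcal{UU}}^{-1}H_{\mathcal U}\ge0$ has non-negative unit singular vectors $a,c$ with $Ya=\|Y\|c$. Define $Gx=a\,c^Tx_{\mathcal U}/\|Y\|$ and $J=A+HG$. Then $\|G\|\le\beta$ and $J_{\mathcal{UU}}c=0$.

For the drift $Jx$, non-negative motions satisfy $\dot x_{\mathcal U}\ge J_{\mathcal{UU}}x_{\mathcal U}$. Starting from a Perron vector of $J_{\mathcal{UU}}$, they cannot converge to $s=0$. ■

### *2.2. Observer-based consensus protocol for cooperative nonlinear positive multi-agent systems with saturated control input*

Let $\bar u<\infty$ and let the class be cooperative. The additional condition is:

- **(N)** Every transition matrix has spectral radius at most one.

It holds for compartmental classes, where $\mathbf 1^TJ\le0$ for all $J\in\mathcal J$. For an interval $\underline A\le J\le\overline A$ of Metzler matrices, comparison shows that it holds exactly when $\overline A$ has no eigenvalue with positive real part.

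The following fact is known from the theory of extremal norms [21]. We include its short proof.

**Lemma 6.** Under (N), the coordinates can be ordered so that all transition matrices are block lower triangular, with uniformly bounded diagonal blocks. If some member of $\mathcal J$ is irreducible, there is only one block.

**Proof.** By convexity, some $\bar J\in\mathcal J$ is positive at every off-diagonal position where some member of $\mathcal J$ is positive. Put $\bar J$ in Frobenius normal form. All transition matrices then have the same triangular structure, and each diagonal block $X$ of $e^{\bar J}$ is strictly positive. Let $\Psi$ be the corresponding block of any transition matrix. The non-negative matrix $X\Psi$ has spectral radius at most one, so $X_{jk}\Psi_{kj}\le(X\Psi)_{jj}\le1$. ■

Choose $\delta>0$ with $4\sqrt m\,\delta V<m_l\bar u$, and let $\mathrm{sat}_\delta$ clip each coordinate to $[-\delta,\delta]$. Keep both observers. Use $u=0$ until $t_{n_0}$, where $n_0$ is the first $n\ge1$ with $\Lambda\varepsilon_n\le\delta$. Set $\tilde r_{n_0}=\hat x_{n_0}$. For $n\ge n_0$, replace the reference in (14) by

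$$r_n=\tilde r_n+\mathrm{sat}_\delta\big(\eta_i(t_n)^+-\tilde r_n\big). \tag{17}$$

As before, $\tilde r_{n+1}$ is the endpoint of the free motion from $r_n$.

**Theorem 2.** Let $\bar u<\infty$ and let $\mathcal F(\mathcal J)$ be cooperative. The following statements are equivalent.

1. For every $f\in\mathcal F(\mathcal J)$ and every $R>0$, some protocol achieves non-negative consensus with bound $R$.
2. Conditions (S), (D) and (N) hold.

In that case, the distributed protocol with (17) achieves the consensus, and each error decays exponentially after a finite transient. If (O) also holds, the choice (16) makes the consensus global.

**Proof of Theorem 2.** *Necessity.* The proof of Theorem 1, Part 3, applies for any $\bar u$ and gives (S) and (D).

Suppose that $\Phi(\tau,0)$ has spectral radius $\varrho>1$, with a left Perron vector $w_0\ge0$. Extend $J(\cdot)$ with period $\tau$. The solution of $\dot w=-J^Tw$, $w(0)=w_0$, satisfies $w(t+\tau)=w(t)/\varrho$, so it is bounded and integrable. Take the drift $J(t)x$, $\mathrm{sec}_i(t,u)=m_lu$ and $x_1(0)=0$. Then

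$$w(t)^T(s(t)-x_1(t))\ge w_0^Ts(0)-m_l\bar u\int_0^\infty\|B^Tw\|_1\,dt' .$$

The right side is positive when $s(0)$ is a large multiple of $w_0$. This excludes consensus and proves (N).

*Sufficiency.* Each coordinate of $r_n$ lies between those of $\tilde r_n$ and $\eta_i(t_n)^+$. Hence $r_n\ge0$ by induction and Lemma 1. Also $\|r_n-\tilde r_n\|\le\sqrt m\,\delta$ and $\rho_{n_0}\le\sqrt m\,\delta$. If $\rho_n\le4\sqrt m\,\delta$, then Lemma 5 applies, and (15) gives

$$\rho_{n+1}\le2\sqrt m\,\delta+\sqrt m\,\delta+\delta\le4\sqrt m\,\delta .$$

The induction in Theorem 1 therefore goes through. The state stays non-negative and the input respects its bound.

It remains to prove that $z_n=r_n-s(t_n)$ tends to zero. We have $\tilde r_{n+1}-s(t_{n+1})=\Phi_nz_n$ for a transition matrix $\Phi_n$. The map $\mathrm{dz}(z)=z-\mathrm{sat}_\delta(z)$ is Lipschitz, and $\eta_i^+-s\to0$. Thus (17) gives

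$$z_{n+1}=\mathrm{dz}(\Phi_nz_n)+o(1).$$

We use induction over the blocks of Lemma 6. If all earlier blocks of $z_n$ tend to zero, the current block $z_n'$ satisfies $z'_{n+1}=\mathrm{dz}(\Psi_nz'_n)+o(1)$, where $\Psi_n$ is the diagonal block of $\Phi_n$. On this block define

$$\|z\|_*=\sup_\Psi\big\|\Psi|z|\big\|_\infty ,$$

where $\Psi$ ranges over the corresponding blocks of all transition matrices, including the identity.

By Lemma 6 this is a norm. It is monotone in $|z|$, it dominates $\|z\|_\infty$, and it satisfies $\|\Psi z\|_*\le\|z\|_*$. For $z\neq0$, $|\mathrm{dz}(z)|\le(1-\delta/\|z\|_*)^+|z|$. Consequently

$$\|z'_{n+1}\|_*\le(\|z'_n\|_*-\delta)^++o(1).$$

Once the error term stays below $\delta/2$, the norm drops by at least $\delta/2$ per step until it is at most $\delta$. From the next step on, it is bounded by the error term. So $z'_n\to0$, and the induction gives $z_n\to0$.

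The clipping in (17) is therefore inactive for large $n$, and the exponential estimates of Theorem 1 apply. The argument for (16) is unchanged. ■

**Algorithm 2.**

*Step 1*: Check (N) and carry out Steps 1–3 of Algorithm 1.

*Step 2*: Choose $\delta$, and run the observers with $u=0$ until $t_{n_0}$.

*Step 3*: Continue as in Algorithm 1, with the reference (17).

For irreducible classes, only (N) has to be checked.

**Corollary 2.** Let $\bar u<\infty$, $C\ge0$ and $C\ne0$. Suppose that $J\ge\underline A$ for all $J\in\mathcal J$, where $\underline A$ is an irreducible Metzler matrix. Global non-negative consensus is achievable for every $f\in\mathcal F(\mathcal J)$ if and only if (N) holds.

**Proof.** By Theorem 2, it suffices to derive (S), (D) and (O) from (N). All transition matrices are uniformly bounded, by Lemma 6. Those over unit intervals dominate $e^{\underline A}$, so their entries lie in some $[\theta,\Theta]$ with $\theta>0$.

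Let $P_0,P_1,\dots$ have entries in $[\theta,\Theta]$. Suppose that $z_{n+1}\ge P_nz_n$ and that each $z_n$ has a non-negative entry. Put $\pi_0=\mathbf 1$, $\pi_{n+1}=P_n\pi_n$ and $\omega=\theta^2/(m\Theta^2)$. We claim that

$$z_n\ge-(1-\omega)^n\|z_0\|\,\pi_n. \tag{18}$$

Indeed, if $z_n\ge-c\pi_n$ with $c\ge0$, and $z_{n,j}\ge0$, then $z_n\ge-c(\pi_n-\pi_{n,j}\mathbf e_j)$. Since $\pi_{n,j}\ge(\theta/\Theta)\|\pi_n\|_\infty$, we have $\pi_{n,j}P_n\mathbf e_j\ge\omega\pi_{n+1}$. Hence $z_{n+1}\ge-c(1-\omega)\pi_{n+1}$, proving the claim.

For a solution of (5), $Ch=0$ allows us to apply (18) to both $h(n)$ and $-h(n)$. The vectors $\pi_n$ are bounded, so (D) follows. If $h(0)\ge0$ is nonzero, then $h(1)$ is strictly positive and $Ch(1)\ne0$. This gives (O).

A bounded solution of (4) satisfies $w(t)\le\Phi(t+1,t)^Tw(t+1)$ and $b^Tw=0$. Apply (18) to $-w(t+n),\dots,-w(t)$ and let $n\to\infty$. This shows that $w(t)\le0$ for all $t$. If $w(t+1)\ne0$, then $w(t)$ is strictly negative, contradicting $b^Tw=0$. So $w$ vanishes on $[1,\infty)$, and everywhere by (6). This gives (S). ■

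**Remark 2.** The necessity statements concern a whole class. A particular drift in a class that violates (S) or (D) may still admit consensus. For $\mathcal J_\beta$, the drifts used to prove necessity have the form $Ax+Hg$ with $g(t,x)=G(t)x$.

**Remark 3.** The weaker hypotheses come with a more demanding protocol than the linear one in [1]. Each agent solves two finite-dimensional, generally nonconvex, feasibility problems per period, using an exact model and noise-free measurements. The input shapes come from a compactness argument, and we give no bound on their number. The relative-output observer of [1, Theorem 2] is not treated here.

## 3. Performance evaluation

The following examples are evaluated analytically.

**Example 1.** Let $\bar u=\infty$, and take the matrices of [1, Example 1]:

$$A=\begin{bmatrix}-10.18&9.98\\10.3&-9.84\end{bmatrix},\quad H=\begin{bmatrix}0.698&-0.26\\0.682&-0.34\end{bmatrix},\quad B=\begin{bmatrix}0.7\\0.7\end{bmatrix},\quad C=\begin{bmatrix}0.7&-0.3\\0.1&0.6\end{bmatrix}.$$

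That example uses $\beta=1$. We show that global non-negative consensus is achievable for every $f\in\mathcal F(\mathcal J_\beta)$ exactly when

$$\beta<\beta^*=\frac{A_{12}-A_{22}}{\|H_1-H_2\|}\approx242.9 .$$

Since $C$ is invertible, (D) and (O) hold. In (4) we have $w=(\omega,-\omega)^T$, and $q\ge0$ reads

$$(J_{21}-J_{11})\,\omega\le\dot\omega\le(J_{12}-J_{22})\,\omega .$$

At $J=A$ the two coefficients are $20.48$ and $19.82$. Over $\mathcal J_\beta$, each changes by at most $\beta\|H_1-H_2\|$. For $\beta<\beta^*$ both are uniformly positive, so $|\omega|$ grows exponentially and (S) holds.

For $\beta\ge\beta^*$, take $G=-\beta^*(H_1-H_2)^T\mathbf e_2^T/\|H_1-H_2\|$. Since $H_1(H_1-H_2)^T<0$, the matrix $J=A+HG$ is Metzler. It has $J_{12}=J_{22}$, so the constant $w=(-1,1)^T$ solves (4). By Theorem 1, Part 3, and its proof, no protocol works for the drift $Jx$.

The same calculation for [1, Example 2] gives $\beta^*\approx221.0$.

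**Example 2.** Let $P$ be a $3\times3$ cyclic permutation matrix, and take

$$A=2P-I,\qquad H=I,\qquad B=C^T=\mathbf 1,\qquad\beta=1,\qquad \bar u=\infty .$$

Every row and column of $A$ has a zero off-diagonal entry. So if $A-BK$ or $A-EC$ is Metzler, it dominates $A$ entrywise. As $A\mathbf 1=\mathbf 1$, it is then not Hurwitz. The gain conditions of [1, Theorem 1], [5, Theorem 1] and [8, Theorem 2] are thus infeasible, even for $g=0$.

For $z\perp\mathbf 1$ we have $z^TAz=-2\|z\|^2$. This gives (D), and (O) is immediate. In (4), $\mathbf 1^Tq=w^TG\mathbf 1$. With $\omega=\min_kw_k$ we have $\omega^2\le\frac23\|w\|^2$, hence $\|w-\omega\mathbf 1\|\le\sqrt3\|w\|$. Therefore

$$\tfrac12\tfrac{d}{dt}\|w\|^2\ge2\|w\|^2-w^TG(w-\omega\mathbf 1)\ge(2-\sqrt3)\|w\|^2 .$$

So (S) holds, and Theorem 1 gives global non-negative consensus for every positive drift $Ax+g$ with $1$-Lipschitz $g$.

For a saturated counterpart, take the cyclic flows $f_k(x)=\psi(x_{k-1})-\psi(x_k)$, where $\psi(0)=0$ and the slopes of $\psi$ lie between two positive constants. Corollary 2 gives global non-negative consensus for every $\bar u>0$ and all nonzero $B,C\ge0$.

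**Example 3.** Condition (O) cannot be omitted from the global statements. With subscripts denoting coordinates, consider the agent

$$\dot x_1=-x_1,\qquad\dot x_2=u,\qquad\dot x_3=-x_3+x_2+\min\{x_1,1\},\qquad y=x_3 .$$

Let $\mathcal J$ consist of the Metzler matrices obtained by replacing $\min\{x_1,1\}$ by $\theta x_1$, $0\le\theta\le1$. They are triangular with non-positive diagonal, so (N) holds. In (5), $h_3=0$, $h_1\to0$ and $h_2=-\theta h_1$ almost everywhere, so (D) holds. In (4), $w_2=0$ and $(w_1,w_3)$ solves the adjoint of a uniformly exponentially stable system, so (S) holds. Consensus is therefore achievable with every bound $R$.

Suppose that one protocol worked globally. Let $s=0$ and start an agent at $(0,1,0)$. Then $x_2(\tau)<1$ at some time $\tau$. Now start it at $(e^\tau,0,0)$, leaving the other agents unchanged. Under the same input, the output on $[0,\tau]$ is the same, so this is again a closed-loop motion. Its second coordinate at time $\tau$ is $x_2(\tau)-1<0$, a contradiction.

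## 4. Conclusion

For cooperative classes of nonlinear positive agents satisfying the assumptions of Section 2, conditions (S) and (D) characterize observer-based non-negative consensus with a known initial bound. Under saturation, the exact conditions are (S), (D) and (N). In both cases a distributed protocol succeeds on the class whenever centralized protocols do, and (O) makes it global. Without saturation, sufficiency also holds for non-cooperative classes. Exact conditions for general non-cooperative classes, and for global consensus when (O) fails, are not obtained here.
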